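# THE SECOND-ORDER OPTIMUM OF MULTISTEP TRACKING ALGORITHMS UNDER GAUSSIAN DRIFT, FOR SMOOTH AND DISCONTINUOUS SCORES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Benveniste's theorem on multistep adaptive algorithms gives the best linear filter for a fixed vector field, to first order in the speed $\gamma$ of the true system. We solve the design problem to second order, jointly over all linear filters and all measurable fields acting on the residuals. The drift is linear and Gaussian and starts in steady state, the observation noise is i.i.d. with a score obeying scaling and moment conditions, and the horizon is polynomial in $1/\gamma$. An optimal field is the score smoothed by the law of the tracking error. We also expand the Bayes error, which gives the exact loss that no such algorithm avoids. For regression in noise of density proportional to $\exp(-|v|^\alpha/\alpha)$, this loss has order $\gamma^{\alpha+1/2}$ if $1/2<\alpha<3/2$, order $\gamma^2\log(1/\gamma)$ if $\alpha=3/2$, and order $\gamma^2$ if $3/2<\alpha<2$.

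## PART 1: INTRODUCTION, EXAMPLES, AND THE FIRST-ORDER THEORY.

The designer of a tracking algorithm makes two choices: a vector field, which turns each observation into a correction, and a linear filter, which accumulates the corrections. When the true system moves by random steps of size $\gamma$, the best mean square error has order $\gamma$.

A first group of works determines the coefficient of $\gamma$. Benveniste & Ruget (1982) ranked fields by a single matrix. Benveniste (1984, theorem 8) found the optimal multistep filter for a given field; this is the theorem to be improved here. Rigorous first-order analyses were given by Delyon & Juditsky (1995) and Guo & Ljung (1995), and recently by Livieri & Palmari (2026).

A second group compares such algorithms with the Bayes estimator. A Kalman filter driven by the score is optimal to first order (Goggin (1992); Chigansky, Liptser & Bobrovsky (2001)). The closest result we know is due to Banerjee & Gurvich (2025). For a scalar model with a four times differentiable noise density, they bound the relative excess error of that filter by $O(\gamma^{1/2})$. They allow non-Gaussian drift and an infinite horizon, which we do not.

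A third group expands the optimal filter of a smooth diffusion model in a small parameter (Katzur, Bobrovsky & Schuss (1984); Kurisaki (2025)). These expansions do not optimize over fields, and do not apply to discontinuous scores.

We shall answer two questions:

(i) Many algorithms are optimal to first order. Which is best, if both the field and the filter may depend arbitrarily on $\gamma$?

(ii) Exactly how much does the best one lose against the Bayes estimator?

For a constant parameter, the analogous subject is second-order efficiency. Efron (1975) expressed the loss of information by a curvature, and Fisher (1925) had noticed that it has a larger order for Laplace noise. Both phenomena will reappear as cases of one formula.

Part 2 states the model and the theorems, and part 3 applies them. The proofs are in the appendices.

### I THE TWO EXAMPLES.

**I.1 LINEAR REGRESSION.** One observes $Y_t=(\phi_t,y_t)$, where

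$$y_t=\phi_t^\top S_t+v_t. \tag{1.1}$$

The residual of an estimate $\theta_t$ is the pair $(\phi_t,\,y_t-\phi_t^\top\theta_t)$. The fields of the LMS, normalized LMS and sign algorithms are functions of this pair.

**I.2 THE PHASE LOCKED LOOP.** One observes

$$Y_t=e^{iS_t}(\mathsf a_t+v_t), \tag{1.2}$$

with i.i.d. uniform 4-PSK symbols $\mathsf a_t$ and independent circular Gaussian white noise $v_t$. The residual is $e^{-i\theta_t}Y_t$. The Costas and decision feedback fields are functions of it.

### II THE FIRST-ORDER DESIGN.

Let the true system obey

$$X_{t+1}=(I+\gamma F)X_t+\gamma w_t,\qquad S_t=CX_t\in\mathbb R^n,\qquad \operatorname{cov}w_t=Q. \tag{1.3}$$

Benveniste's multistep model has $F=\begin{pmatrix}F_*&0\\H_*&0\end{pmatrix}$ with $F_*$ stable, and $C=(0\ \ I)$. A field with mean slope $V_\theta$ and noise covariance $R$ has the quality criterion $\Delta=V_\theta^{-1}RV_\theta^{-\top}$. By his theorem 8, the least error over admissible filters is, in the diffusion approximation, $\gamma\operatorname{Tr}(CPC^\top)$, where

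$$FP+PF^\top+Q=PC^\top JCP \tag{1.4}$$

and $J=\Delta^{-1}$. The criterion is minimized by the score, for which $J$ is the Fisher information. From now on $J$ has this meaning.

## PART 2: THE DESIGN PROBLEM AT SECOND ORDER.

### I THE MODEL.

**I.1 DRIFT AND OBSERVATIONS.**

**Assumption 1:** In (1.3), $C$ has rank $n$, $(F,Q^{1/2})$ is controllable, $(F,C)$ is detectable, and each eigenvalue of $F$ is zero or has negative real part. The variables $w_t\sim\mathcal N(0,Q)$ and $X_0\sim\mathcal N(0,\gamma P)$ are independent.

Here $P$ is the positive definite solution of (1.4), so that $A=F-PC^\top JC$ is stable. Set

$$\Sigma=CPC^\top,\qquad \Gamma(\tau)=Ce^{\tau A}PC^\top,\qquad \Sigma_\tau=\Sigma-\int_0^\tau\Gamma(u)^\top J\,\Gamma(u)\,du. \tag{2.1}$$

Thus $\Sigma$ is the Kalman–Bucy filtering covariance, and $\Sigma_\tau$ is the smoothing covariance at lag $\tau$.

**Assumption 2:** The group $\mathbb R^n$ acts measurably on the observation space, by maps $g_s$ preserving a $\sigma$-finite measure $\nu$. The observations are $Y_t=g_{S_t}Z_t$, where the $Z_t$ are i.i.d. with density $f>0$ and independent of the drift. The densities $f_s=f\circ g_{-s}$ are differentiable in quadratic mean:

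$$\big\|\sqrt{f_s}-\sqrt f\,(1+\tfrac12s^\top\psi)\big\|_{L^2(\nu)}=o(|s|),\qquad J=E\,\psi(Z)\psi(Z)^\top>0. \tag{2.2}$$

In (1.1), $g_s(\phi,y)=(\phi,y+\phi^\top s)$. In (1.2), $g_s$ is a rotation.

**I.2 THE ROUGHNESS OF THE SCORE.** Put $\varepsilon=\sqrt\gamma$. All limits are taken as $\gamma\to0$, and $K,c$ denote positive constants. Given a scale $\eta=\eta(\varepsilon)$, define

$$\delta_x(z)=\eta^{-1}\big(\psi(g_{-\varepsilon x}z)-\psi(z)+\varepsilon Jx\big),\qquad x\in\mathbb R^n. \tag{2.3}$$

**Assumption 3:** There are $\kappa\in(0,1]$ and $p_0>2$ such that $\varepsilon\le\eta\le\varepsilon^\kappa$ and the variables $\delta_x=\delta_x(Z)$ satisfy:

(a) $E|\delta_x|^2\le K(|x|^\kappa+|x|^2)$;

(b) $E(\delta_x-\delta_{x'})(\delta_x-\delta_{x'})^\top\to\mathcal V(x-x')$ for all $x,x'$, for some function $\mathcal V$;

(c) $\sup_xE|\delta_x|^{p_0}/(1+|x|^{p_0})=o(\varepsilon^{2-p_0})$;

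(d) $E\,\delta_x\psi(Z)^\top\to0$, locally uniformly in $x$.

Typically $\eta=\varepsilon$ for a smooth score and $\eta=\varepsilon^{1/2}$ for a score with a jump. For a smooth score, (d) excludes skewness. By (a), (b) and the triangle inequality, $\mathcal V$ is continuous with at most quadratic growth. Set

$$\Psi(V)=E\,\mathcal V(b),\qquad b\sim\mathcal N(0,V). \tag{2.4}$$

For a covariance matrix $B\ge0$, the *smoothed score* is

$$\xi_B(z)=E_b\,\psi(g_{-\varepsilon b}z),\qquad b\sim\mathcal N(0,B). \tag{2.5}$$

Call $B$ *admissible* if $E|\xi_B(g_sZ)|^p\le K_p\,\varepsilon^{2-p}(1+|s|)^p$ for all $s$ and all $p\ge2$.

**Assumption 4:** $\Sigma$ is admissible.

**I.3 THE ALGORITHMS.** An *estimator* is a sequence $\theta_t$ measurable with respect to $\mathcal Y_t=\sigma(Y_0,\dots,Y_{t-1})$. Its residuals are $r_t=g_{-\theta_t}Y_t$. It is a *multistep algorithm of span $\ell$* if

$$\theta_t=c_t+\sum_{i<t}V_{t,i}(r_i,\dots,r_{i-\ell+1}), \tag{2.6}$$

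with negative indices omitted. The constants $c_t$ and the measurable functions $V_{t,i}$ are arbitrary and may depend on $\gamma$. Span 1 already contains every field of the residual followed by any linear filter.

A particular case is the algorithm $\theta^B_t=C\hat X_t$, where $\hat X_0=0$ and

$$\hat X_{t+1}=(I+\gamma F)\hat X_t+\gamma PC^\top\xi_B(r_t)\,\mathbf 1\{|\xi_B(r_t)|\le1/\gamma\}. \tag{2.7}$$

Apart from the truncation, $\theta^0$ is the algorithm recommended by the first-order theory.

Fix a horizon $T=T(\gamma)$, bounded by a power of $1/\gamma$, with $\gamma T\to\infty$. The criterion is

$$\mathcal E(\theta)=\frac1T\sum_{t<T}E|\theta_t-S_t|^2.$$

It is minimized by the Bayes estimator $S_t^*=E[S_t\mid\mathcal Y_t]$. Let $\mathcal L$ be the same average for the Kalman predictor of (1.3) observed in additive white noise of covariance $J^{-1}$. This is the posterior Cramér–Rao bound, and $\mathcal L=\gamma\operatorname{Tr}\Sigma+O(\gamma^2)$.

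### II MAIN THEOREMS.

Assumptions 1 to 4 are in force. For a matrix function $M_\tau$, write

$$\Lambda[M_\tau]=\int_0^\infty\operatorname{Tr}\big(\Gamma(\tau)M_\tau\Gamma(\tau)^\top\big)\,d\tau.$$

**Theorem 1: the smoothed-score algorithms.** For every admissible $B$,

$$\mathcal E(\theta^B)=\mathcal L+\gamma\eta^2\big(D(B)+o(1)\big),\qquad D(B)=\Lambda\big[\Psi(\Sigma+B)-\tfrac12\Psi(2B)\big]. \tag{2.8}$$

**Theorem 2: the Bayes error.**

$$\mathcal E(S^*)=\mathcal L+\gamma\eta^2\big(D_*+o(1)\big),\qquad D_*=\tfrac12\Lambda[\Psi(2\Sigma_\tau)]. \tag{2.9}$$

**Theorem 3: the optimal multistep algorithm.** Let $\ell=\ell(\gamma)\ge1$ satisfy $\gamma\ell\to0$. Over all multistep algorithms of span $\ell$,

$$\inf_\theta\mathcal E(\theta)=\mathcal L+\gamma\eta^2\big(D(\Sigma)+o(1)\big),\qquad D(\Sigma)=\tfrac12\Lambda[\Psi(2\Sigma)]. \tag{2.10}$$

The algorithm $\theta^\Sigma$ attains this expansion.

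PROOF: see the appendices A and B.

**Comments:** Theorem 3 shows that the Riccati filter remains optimal at second order, in a much larger class than that of rational filters with a fixed field. The field, however, must in general be changed from $\psi$ to $\xi_\Sigma$. A closely related field, the score of the predictive density, was proposed by Masreliez (1975) on the basis of a Gaussian approximation.

The unavoidable loss against the Bayes estimator is

$$\inf_\theta\mathcal E(\theta)-\mathcal E(S^*)=\tfrac12\gamma\eta^2\big(\Lambda[\Psi(2\Sigma)-\Psi(2\Sigma_\tau)]+o(1)\big). \tag{2.11}$$

A multistep algorithm evaluates each score once, when the uncertainty on the parameter is $\Sigma$. The Bayes estimator evaluates it again at each later time, when the uncertainty has fallen to $\Sigma_\tau$.

For $n=1$ we have $d\Sigma_\tau=-J\Gamma(\tau)^2d\tau$. Hence, whatever the order of the drift model,

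$$D(\Sigma)=\frac{\Sigma-\Sigma_\infty}{2J}\,\Psi(2\Sigma),\qquad D_*=\frac1{2J}\int_{\Sigma_\infty}^{\Sigma}\Psi(2V)\,dV. \tag{2.12}$$

## PART 3: APPLICATIONS.

### I BACK TO THE EXAMPLES.

**I.1 LINEAR REGRESSION.** Let the $\phi_t$ be i.i.d., with moments of all orders and $E\phi\phi^\top>0$. Let the $v_t$ be i.i.d., independent of the regressors, with density $q(v)\propto\exp(-|v|^\alpha/\alpha)$, where $1/2<\alpha\le2$. The score is $\phi\,h(v)$, with $h(v)=\operatorname{sign}(v)|v|^{\alpha-1}$. Put

$$c_\alpha=q(0)\int\big(h(y-1)-h(y)\big)^2dy\quad(\alpha<3/2),\qquad \varkappa=J-h'(v)\phi\phi^\top.$$

**Theorem 4.** Under assumption 1, this model satisfies assumptions 2 to 4, with:

| noise | $\gamma\eta^2$ | $\mathcal V(x)$ |
|---|---|---|
| $1/2<\alpha<3/2$ | $\gamma^{\alpha+1/2}$ | $c_\alpha E\big[\phi\phi^\top\lvert\phi^\top x\rvert^{2\alpha-1}\big]$ |
| $\alpha=3/2$ | $\gamma^2\log(1/\gamma)$ | $\tfrac14q(0)E\big[\phi\phi^\top(\phi^\top x)^2\big]$ |
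| $3/2<\alpha\le2$ | $\gamma^2$ | $E[\varkappa xx^\top\varkappa]$ |

One has $D(\Sigma)>D_*$, unless $\alpha=2$ and $\phi\phi^\top$ is constant. For $\alpha\ge1$ every $B$ is admissible, and

$$D(0)=2^{3/2-\alpha}D(\Sigma)\qquad(1\le\alpha<3/2). \tag{3.1}$$

PROOF: see the appendix C.

In the range of (3.1), the first-order design is therefore strictly suboptimal among multistep algorithms.

For instance, take a scalar random walk observed in Laplace noise ($\alpha=1$, $\phi=1$). Then $J=1$, $\Sigma=\sqrt Q$, $\Sigma_\infty=\Sigma/2$ and $\mathcal V(x)=2|x|$. The errors are

$$\gamma\sqrt Q+\big(d+o(1)\big)\,\gamma^{3/2}Q^{3/4}/\sqrt\pi,$$

with the following values of $d$.

| estimator | $d$ |
|---|---|
| sign algorithm $\theta^0$ | $\sqrt2$ |
| optimal algorithm, with field $\operatorname{erf}(r/\sqrt{2\gamma\Sigma})$ | $1$ |
| Bayes estimator | $(4-\sqrt2)/3$ |

Asymptotically, the excess error of the sign algorithm is four times the least possible one.

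**I.2 THE PHASE LOCKED LOOP.** Assumptions 2 to 4 hold for (1.2) with $\eta=\varepsilon$ and $\mathcal V(x)=x^2E\varkappa^2$, where now $\varkappa=J+\partial_s^2\log f_s(Z)|_{s=0}$ (appendix C). The number $\mathsf c^2=E\varkappa^2/J^2$ is Efron's squared curvature. By (2.12), the best loop of any order, with any phase detector, exceeds the Bayes error by

$$\tfrac12\,\gamma^2\,\mathsf c^2J\,(\Sigma-\Sigma_\infty)^2+o(\gamma^2). \tag{3.2}$$

For a random walk phase the leading term is $\gamma^2\mathsf c^2Q/8$. The error is measured on the unwrapped phase.

### II GUIDELINES FOR THE DESIGN.

**Step 1:** Compute $J$ and solve (1.4), as in the first-order method.

**Step 2:** Average the score over a parameter error $\mathcal N(0,\gamma\Sigma)$, and use it in (2.7).

**Step 3:** Evaluate (2.11). This is what remains to be gained, and it requires leaving the class (2.6).

## CONCLUSION.

Under assumptions 1 to 4, the multistep design problem has an explicit second-order solution. The Fisher information fixes the filter. The function $\mathcal V$ acts as a second quality criterion, and fixes both the benefit of smoothing the score and the distance to the Bayes error. Dependent observation noise, non-Gaussian drift, smooth skewed scores and infinite horizons are not covered.

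## APPENDIX A: AN EXACT REPRESENTATION OF THE ERROR.

All times lie in $[0,T]$. Write $\mathcal F_t=\sigma(X_0,\dots,X_t,Z_0,\dots,Z_{t-1})$. For an estimator $\theta$, put

$$x_t=(S_t-\theta_t)/\varepsilon,\qquad a_t=(S_t-S_t^*)/\varepsilon,\qquad d_t=x_t-a_t.$$

**Step 1: the linear problem.**

Introduce the unobservable variables $\bar y_i=S_i+J^{-1}\psi(Z_i)$. Their noise is centered and white, with covariance $J^{-1}$. Let $\Pi_t$ be the linear least squares projection on $\bar y_0,\dots,\bar y_{t-1}$. For $s,i\le t$, set

$$\tilde S_{s|t}=S_s-\Pi_tS_s,\qquad \Gamma^t_{s,i}=\gamma^{-1}\operatorname{cov}(\tilde S_{s|t},S_i),\qquad \Gamma_{t,i}=\Gamma^t_{t,i}.$$

The orthogonality of $\tilde S_{s|t}$ to each $\bar y_i$ gives

$$\Pi_tS_s=\gamma\sum_{i<t}\Gamma^t_{s,i}J\bar y_i. \tag{A.1}$$

Let $\gamma P_t$ be the Kalman prediction covariance of $X_t$. The difference $\Delta_t=P_t-P$ satisfies $\Delta_0=0$ and

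$$\Delta_{t+1}=\Delta_t+\gamma(A\Delta_t+\Delta_tA^\top)+O(\gamma|\Delta_t|^2+\gamma^2).$$

Since $A$ is stable, $P_t=P+O(\gamma)$ uniformly. The Kalman gain is thus $\gamma G_tJ$ with $G_t=PC^\top+O(\gamma)$. The closed loop matrix is $A_t=I+\gamma A+O(\gamma^2)$, and the inverse innovation covariance is $J_t=J+O(\gamma)$.

The usual innovation formulas read, with $u=\max(s,i)$,

$$\Gamma_{t,s}=CA_{t-1}\cdots A_sP_sC^\top,\qquad \Gamma^t_{s,i}=\Gamma^u_{s,i}-\gamma\sum_{u\le j<t}\Gamma_{j,s}^\top J_j\Gamma_{j,i},$$

$$\Pi_tS_s-\Pi_sS_s=\gamma\sum_{s\le i<t}\Gamma_{i,s}^\top J_i(\bar y_i-\Pi_iS_i). \tag{A.2}$$

Consequently, uniformly and with $\tau=\gamma(t-s)$,

$$|\Gamma^t_{s,i}|\le Ke^{-c\gamma|s-i|},\qquad \Gamma_{t,s}=\Gamma(\tau)+o(1),\qquad \Gamma^t_{s,s}=\Sigma_\tau+o(1). \tag{A.3}$$

**Step 2: integration by parts.**

The following identity is of the kind underlying the van Trees inequality (see Tichavský, Muravchik & Nehorai (1998)). For a bounded $C^1$ function $\chi$ with bounded gradient,

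$$E[\tilde S_{s|t}\,\chi(S_s)\mid\mathcal Y_t]=\gamma\,\Gamma^t_{s,s}\,E[\nabla\chi(S_s)\mid\mathcal Y_t]. \tag{A.4}$$

PROOF: Fix a vector $u$. By (A.1),

$$u^\top\tilde S_{s|t}=\mathcal G-\sum_{i<t}h_i^\top\psi(Z_i),$$

where $\mathcal G$ is linear in $(S_0,\dots,S_t)$ and $h_i=\gamma(\Gamma^t_{s,i})^\top u=\operatorname{cov}(S_i,\mathcal G)$. The substitution $S_i\mapsto S_i+\lambda h_i$, $Z_i\mapsto g_{-\lambda h_i}Z_i$ leaves the observations unchanged. For bounded $\mathcal Y_t$-measurable $\zeta$, the Gaussian shift formula therefore gives

$$E[\zeta\,\chi(S_s+\lambda h_s)]=E\Big[\zeta\,\chi(S_s)\,e^{\lambda\mathcal G-\lambda^2E\mathcal G^2/2}\prod_{i<t}\frac{f_{-\lambda h_i}}{f}(Z_i)\Big].$$

By (2.2), the independent density factors are differentiable in $L^1$ at $\lambda=0$. Differentiation gives (A.4). ∎

Taking $\chi=1$ gives $E[\tilde S_{t|t}\mid\mathcal Y_t]=0$. Since $\tilde S_{t|t}$ is also orthogonal to $\Pi_tS_t$, every estimator satisfies

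$$S_t^*=E[\Pi_tS_t\mid\mathcal Y_t],\qquad E|\theta_t-S_t|^2=E|\tilde S_{t|t}|^2+E|\theta_t-\Pi_tS_t|^2. \tag{A.5}$$

The time average of $E|\tilde S_{t|t}|^2$ is $\mathcal L$.

**Step 3: sums of score increments.**

For a bounded function $\varphi$, (2.2) and invariance give

$$E\varphi(g_{-s}Z)-E\varphi(Z)=-\int_0^1E[\varphi(g_{-\lambda s}Z)\psi(Z)^\top]s\,d\lambda.$$

By truncation and assumption 3(a), this extends to $\varphi=\psi$. Hence

$$E\delta_x=-\varepsilon\int_0^1E[\delta_{\lambda x}\psi(Z)^\top]x\,d\lambda.$$

By (a) and (d), $|E\delta_x|\le\varepsilon\,\omega(x)(1+|x|^2)$, where $\omega=\omega_\varepsilon$ is uniformly bounded and tends to zero locally uniformly.

Let $H_i$ be deterministic matrices and let $u_i$ be $\mathcal F_i$-measurable. Subtracting conditional means, we write $\varepsilon\sum_iH_i\delta_{u_i}(Z_i)=\mathcal M+\mathcal R$, where $\mathcal M$ is a martingale sum and

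$$E|\mathcal M|^2\le K\gamma\sum_i|H_i|^2E(|u_i|^\kappa+|u_i|^2),\qquad |\mathcal R|\le\gamma\sum_i|H_i|\,\omega(u_i)(1+|u_i|^2). \tag{A.6}$$

By Jensen's inequality, the same bounds hold when $u_i$ is averaged under an $\mathcal F_i$-measurable probability law. If $\gamma\sum|H_i|$ and all moments of the $u_i$ are bounded, then $\mathcal R\to0$ in every $L^p$.

**Step 4: for $\theta^B$ with $B$ admissible, all moments of $x_t$ are uniformly bounded.**

PROOF: Since $r_t=g_{\varepsilon x_t}Z_t$,

$$\xi_B(r_t)=\psi(Z_t)+\varepsilon Jx_t+\eta\,E_b\delta_{b-x_t}(Z_t). \tag{A.7}$$

By admissibility, the part removed by the truncation in (2.7) has conditional second moment at most $K_p\varepsilon^{p-2}(1+\varepsilon|x_t|)^p$, for every $p\ge2$.

Let $e_t=(X_t-\hat X_t)/\varepsilon$, and let $\sigma$ be the first time that $|e_t|>\eta^{-1/2}$. For $t<\sigma$, (A.7) and step 3 give

$$e_{t+1}=(I+\gamma A)e_t+O(\gamma)+\mu_t.$$

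The term $O(\gamma)$ is $\mathcal F_t$-measurable, $E[\mu_t\mid\mathcal F_t]=0$, and $E[|\mu_t|^p\mid\mathcal F_t]\le K_p\gamma$ for $p\ge2$.

Use a Euclidean norm in which $|I+\gamma A|\le1-c\gamma$, together with

$$|a+b|^p\le|a|^p+p|a|^{p-2}\langle a,b\rangle+K_p(|a|^{p-2}|b|^2+|b|^p).$$

By Young's inequality, $z_t=e_t\mathbf 1\{t\le\sigma\}$ satisfies

$$E|z_{t+1}|^p\le(1-c\gamma)E|z_t|^p+K_p\gamma.$$

So all moments of $z_t$ are bounded, and $\Pr(\sigma\le T)\le K_pT\eta^{p/2}$ is smaller than every power of $\gamma$.

On the other hand, $|(I+\gamma F)^t|$ grows at most polynomially and the field is truncated. Each moment of $e_t$ is therefore bounded by a power of $1/\gamma$. The Cauchy–Schwarz inequality on $\{\sigma\le T\}$ removes the stopping. ∎

Taking $B=\Sigma$, all moments of $a_t=x_t-E[x_t\mid\mathcal Y_t]$ are bounded too.

**Step 5: the representation.**

Take any square integrable estimator and any $B$. Define

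$$\rho(z,x)=\delta_x(z)-E_b\delta_b(z),\qquad b\sim\mathcal N(0,B).$$

From (2.3),

$$\rho(r_i,x)=\delta_{x-x_i}(Z_i)-E_b\delta_{b-x_i}(Z_i). \tag{A.8}$$

Identity (A.7) holds for any estimator, and says that $J\bar y_i=J\theta_i+\xi_B(r_i)+\eta\rho(r_i,x_i)$. Put

$$\hat S_{s|t}=\gamma\sum_{i<t}\Gamma^t_{s,i}\big(J\theta_i+\xi_B(r_i)\big),\qquad W=\varepsilon\sum_{i<t}\Gamma_{t,i}\,\rho(r_i,x_i). \tag{A.9}$$

The first of these is $\mathcal Y_t$-measurable. By (A.1) and (A.5),

$$\Pi_tS_t=\hat S_{t|t}+\varepsilon\eta W,\qquad S_t^*=\hat S_{t|t}+\varepsilon\eta\,E[W\mid\mathcal Y_t]. \tag{A.10}$$

Now let $\theta=\theta^B$, with $B$ admissible. By (A.3), (A.6) and step 4,

$$\|W\|_2\le K,\qquad \|\Pi_tS_s-\hat S_{s|t}\|_2\le K\varepsilon\eta. \tag{A.11}$$

Also $\hat S_{t|t}=C\check X_t$, where $\check X$ is the Kalman predictor fed with $\theta_i+J^{-1}\xi_B(r_i)$. Up to the negligible truncation term,

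$$\check X_{i+1}-\hat X_{i+1}=A_i(\check X_i-\hat X_i)+\gamma(G_i-PC^\top)\xi_B(r_i).$$

Here $\xi_B(r_i)$ is bounded in $L^2$, and its conditional mean is $O(\varepsilon)$ in $L^2$. Hence

$$\|\hat S_{t|t}-\theta^B_t\|_2=O(\gamma^{3/2})=o(\varepsilon\eta). \tag{A.12}$$

In particular $\|d_t\|_2=O(\eta)$ for $\theta^B$. From (A.10), (A.11) and (A.3) we also obtain two estimates that involve no algorithm:

$$\|a_t-\tilde S_{t|t}/\varepsilon\|_2=O(\eta),\qquad E|a_i-a_s|^2\le K\gamma|i-s|+o(1). \tag{A.13}$$

**Step 6: if $\gamma(t-s)\to\tau$, the law of $\tilde S_{s|t}/\varepsilon$ given $\mathcal Y_t$ converges weakly, in probability, to $\mathcal N(0,\Sigma_\tau)$.**

PROOF: We use the characteristic function form of Stein's method (Tikhomirov (1980)). Form $\hat S_{s|t}$ from $\theta^\Sigma$. Let $\varphi$ be the conditional characteristic function of $\zeta=(S_s-\hat S_{s|t})/\varepsilon$, and put $\Upsilon=E[\,|\zeta-\tilde S_{s|t}/\varepsilon|\mid\mathcal Y_t]$. By (A.11), $E\Upsilon\to0$.

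Applying (A.4) to complex exponentials gives $|\nabla\varphi(u)+\Gamma^t_{s,s}u\,\varphi(u)|\le\Upsilon$. Integration along rays yields

$$\big|\varphi(u)-\exp(-\tfrac12u^\top\Gamma^t_{s,s}u)\big|\le|u|\,\Upsilon.$$

The claim follows from (A.3). ∎

## APPENDIX B: PROOF OF THE THEOREMS 1, 2 AND 3.

In steps 1 to 4, $t=t(\gamma)<T$ satisfies $\gamma t\to\infty$, and $\theta$ is any estimator such that

$$\gamma\sum_{i<t}e^{-c\gamma(t-i)}E|d_i|^2\to0, \tag{B.1}$$

with $c$ as in (A.3). This holds for $\theta^B$ when $B$ is admissible.

Under (B.1), the remainder in (A.6) tends to zero in $L^1$ whenever $|H_i|\le Ke^{-c\gamma(t-i)}$ and $u_i=u_i'-d_i$ with $u_i'$ bounded in $L^4$. Indeed, $\omega\to0$ on $\{|u|\le R\}$, while

$$|u_i|^2\mathbf 1\{|u_i|>R\}\le4|u_i'|^2\mathbf 1\{|u_i'|>R/2\}+4|d_i|^2.$$

**Step 1: discretization of $W$.**

Fix an integer $k$, which will tend to infinity after $\gamma\to0$. Set $t_j=t-j\lfloor1/(k\gamma)\rfloor$ and $\tau_j=j/k$. The blocks are $\mathcal B_j=[t_j,t_{j-1})$, for $1\le j\le k^2$.

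Choose a finite set $\mathbb G\subset\mathbb R^n$ and Lipschitz functions $\chi_x\ge0$, $x\in\mathbb G$, with

$$\sum_x\chi_x=1,\qquad \sum_x\chi_x(a)|x-a|^2\le K(1+|a|^4)/k. \tag{B.2}$$

The interpolation weights of a grid of mesh $1/k$ in $[-k,k]^n$, composed with the projection on that cube, will do. Define

$$M_j(x)=\varepsilon\sum_{i\in\mathcal B_j}\rho(r_i,x),\qquad W_k=\sum_j\Gamma(\tau_j)\sum_x\chi_x(a_{t_j})M_j(x).$$

Let $\Gamma_i^\circ$ equal $\Gamma(\tau_j)$ on $\mathcal B_j$, and zero outside the blocks. By (A.8),

$$W-W_k=\varepsilon\sum_{i<t}(\Gamma_{t,i}-\Gamma_i^\circ)\rho(r_i,x_i)-\varepsilon\sum_j\sum_{i\in\mathcal B_j}\Gamma(\tau_j)\sum_x\chi_x(a_{t_j})\delta_{x-x_i}(Z_i).$$

In the first sum, $|\Gamma_{t,i}-\Gamma_i^\circ|^2\le(K/k+o(1))e^{-c\gamma(t-i)}$. In the second,

$$x-x_i=(x-a_{t_j})+(a_{t_j}-a_i)-d_i,$$

and these three terms are controlled by (B.2), (A.13) and (B.1). Thus (A.6) gives

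$$W=W_k+\mathcal M_k+\mathcal R_k,\qquad \limsup_{\gamma\to0}\|\mathcal M_k\|_2\le\beta_k,\qquad \|\mathcal R_k\|_1\to0, \tag{B.3}$$

where $\beta_k\to0$ as $k\to\infty$. For $\theta^B$, we also have $\|\mathcal R_k\|_2\to0$.

**Step 2: the residuals are nearly independent.**

Let $t_*=t_{k^2}$. We show that the law of $(Y_0,\dots,Y_{t_*-1},r_{t_*},\dots,r_{t-1})$ is within $o(1)$, in total variation, of the following *reference law*: the past keeps its distribution, and the residuals are i.i.d. with density $f$, independent of the past. The argument is a Hellinger criterion in the manner of Kabanov, Liptser & Shiryaev (1986).

Given $\mathcal Y_i$, the residual $r_i$ has density $\bar f_i=E[f_{\varepsilon x_i}\mid\mathcal Y_i]$. Put $\mathsf h_i=\|\sqrt{\bar f_i}-\sqrt f\|_{L^2(\nu)}$. Since $d_i$ is $\mathcal Y_i$-measurable, invariance and (2.2) give

$$\mathsf h_i\le K\varepsilon|d_i|+\big\|E[f_{\varepsilon a_i}\mid\mathcal Y_i]^{1/2}-\sqrt f\big\|_{L^2(\nu)}.$$

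Let $\Omega_i=E[a_ia_i^\top\mid\mathcal Y_i]$, and recall that $E[a_i\mid\mathcal Y_i]=0$. Insert (2.2) and apply the conditional Minkowski inequality at each point $z$. This shows that $E[f_{\varepsilon a_i}\mid\mathcal Y_i]^{1/2}$ differs from

$$\sqrt f\,\big(1+\tfrac14\gamma\,\psi^\top\Omega_i\psi\big)^{1/2}$$

by a term of expected squared norm $o(\gamma)$, uniformly in $i$. Next, use $\sqrt{1+u^2}-1\le\min(|u|,u^2)$, the square integrability of $\psi$, and the bounded moments of $\Omega_i$. We obtain

$$E\mathsf h_i^2\le K\gamma E|d_i|^2+o(\gamma),\qquad\text{so}\qquad \sum_{t_*\le i<t}E\mathsf h_i^2\to0.$$

The variables $\lambda_i=(f/\bar f_i)^{1/2}(r_i)-1$ have conditional mean $-\mathsf h_i^2/2$ and conditional second moment $\mathsf h_i^2$. Hence $\sum\lambda_i$ and $\sum\lambda_i^2$ tend to zero in probability. The likelihood ratio $\prod(1+\lambda_i)^2$ of the reference law therefore tends to 1 in probability, which proves the claim.

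**Step 3: conditioning on the observations.**

Put

$$m_j=\varepsilon\sum_{t_j\le i<t}\Gamma(\gamma(i-t_j))^\top\psi(r_i).$$

We have

$$\psi(r_i)-J(\bar y_i-\Pi_iS_i)=\varepsilon J(x_i-\tilde S_{i|i}/\varepsilon)+\eta\,\delta_{-x_i}(Z_i).$$

By (A.13), (B.1) and (A.6), the right side contributes $o(1)$ to $m_j$ in $L^1$. The innovations $\bar y_i-\Pi_iS_i$ are orthogonal, so (A.2) and (A.3) give

$$a_{t_j}=m_j+\tilde S_{t_j|t}/\varepsilon+o(1)\quad\text{in }L^1.$$

For a bounded Lipschitz function $\chi$, let $\chi^{(j)}(m)$ be its mean under $\mathcal N(m,\Sigma_{\tau_j})$. Step 6 of appendix A now yields

$$E[\chi(a_{t_j})\mid\mathcal Y_t]=\chi^{(j)}(m_j)+o_P(1). \tag{B.4}$$

The $M_j(x)$ are $\mathcal Y_t$-measurable, and they are tight by (A.6). Therefore

$$E[W_k\mid\mathcal Y_t]=U_k+o_P(1),\qquad U_k=\sum_j\Gamma(\tau_j)\sum_x\chi_x^{(j)}(m_j)M_j(x). \tag{B.5}$$

**Step 4: the Gaussian limit.**

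Let $\Xi_j$ collect the $M_j(x)$ and the contributions of block $\mathcal B_j$ to all the $m_{j'}$. Then $U_k=u(\Xi_1,\dots,\Xi_{k^2})$ for a fixed continuous function $u$.

Pass to a subsequence along which the covariances of the $\rho(Z,x)$, $x\in\mathbb G$, converge. The values computed below do not depend on it. By assumption 3(a),(b) and polarization, the symmetric part of $E\rho(Z,x)\rho(Z,x')^\top$ tends to

$$\mathcal C(x,x')=\tfrac12\big[E_b\mathcal V(x-b)+E_b\mathcal V(x'-b)-\mathcal V(x-x')-\Psi(2B)\big].$$

Under the reference law, the Lindeberg theorem applies by assumption 3(c), and $E\rho(Z,x)=o(\varepsilon)$. The $\Xi_j$ thus converge to independent centered Gaussian vectors $\Xi_j^\infty$. By step 2, the same holds under the true law. By assumption 3(d), the limits of the $M_j(x)$ are independent of those of the $m_{j'}$. The limit of $m_j$ has covariance $\Sigma-\Sigma_{\tau_j}$, of which block $\mathcal B_j$ contributes $\Sigma-\Sigma_{1/k}$.

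For $0\le V\le\Sigma$, let $E_V$ refer to a pair $(a,a')$ formed from a common $\mathcal N(0,\Sigma-V)$ term plus two independent $\mathcal N(0,V)$ terms. Define

$$q_k[V_\tau]=\frac1k\sum_j\sum_{x,x'}E_{V_{\tau_j}}[\chi_x(a)\chi_{x'}(a')]\operatorname{Tr}\big(\Gamma(\tau_j)\mathcal C(x,x')\Gamma(\tau_j)^\top\big).$$

By the independence just noted, $U_k^\infty=u(\Xi^\infty)$ is centered and

$$E|U_k^\infty|^2=q_k[\Sigma_\tau],\qquad \sum_jE\big|E[U_k^\infty\mid\Xi_j^\infty]\big|^2=q_k[\Sigma_{1/k}]. \tag{B.6}$$

Moreover,

$$E_V\,\mathcal C(a,a')=\Psi(\Sigma+B)-\tfrac12\Psi(2B)-\tfrac12\Psi(2V).$$

The function $\mathcal C$ is continuous with quadratic growth, and $\Gamma$ decays exponentially. So (B.2) gives, as $k\to\infty$,

$$q_k[0]\to D(B),\qquad q_k[\Sigma_\tau]\to D(B)-D_*,\qquad q_k[\Sigma_{1/k}]\to D(B)-D(\Sigma). \tag{B.7}$$

**Step 5: proof of the theorems 1 and 2.**

Take $\theta=\theta^B$. Rosenthal's martingale inequality, assumption 3(a),(c) and the moment bounds on $x_i$ show that the $M_j(x)$ are bounded in $L^{p_0}$ under the true law. Their squares are uniformly integrable. By (B.5) and (B.6),

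$$E\big|E[W_k\mid\mathcal Y_t]\big|^2\to q_k[\Sigma_\tau].$$

Up to $o(1)$ in $L^2$, the terms of $W_k$ with different $j$ are martingale sums over disjoint blocks, and hence orthogonal. Applying (B.4) to $\chi_x\chi_{x'}$ in each diagonal term gives $E|W_k|^2\to q_k[0]$.

Letting $k\to\infty$ and using (B.3) and (B.7),

$$E|W|^2\to D(B),\qquad E\big|W-E[W\mid\mathcal Y_t]\big|^2\to D_*.$$

This holds along every sequence $t<T$ with $\gamma t\to\infty$, and both quantities are bounded for all $t<T$. Their time averages therefore have the same limits. Now (A.5), (A.10) and (A.12) give (2.8) and, with $B=\Sigma$, (2.9). ∎

**Step 6: a lemma on additive functions.**

The functions in (2.6) need not be integrable under the reference law, so an orthogonality argument cannot be used directly. The next lemma replaces it.

**Lemma B.1.** For each $\gamma$, let $\zeta_0,\dots,\zeta_N$ be independent, with $N$ fixed. Let the vectors $\Xi_j=\Xi_j(\zeta_j)$, $j\ge1$, converge in law to independent $\Xi_j^\infty$. Let $u$ be continuous, with $U=u(\Xi^\infty)$ centered and square integrable. Then, for any $\mathcal Z=\sum_{j\ge1}z_j(\zeta_0,\zeta_j)$ with measurable $z_j$ depending on $\gamma$,

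$$\sup_L\,\liminf_{\gamma\to0}E\min\big(|u(\Xi)-\mathcal Z|^2,L\big)\ \ge\ E|U|^2-\sum_jE\big|E[U\mid\Xi_j^\infty]\big|^2. \tag{B.8}$$

PROOF: Take $R\ge2$ independent copies of each $\zeta_j$, $j\ge1$, and keep a single $\zeta_0$. Each $\sigma\in\{1,\dots,R\}^N$ selects one copy of each, and gives values $u_\sigma$ and $\mathcal Z_\sigma$.

Let $\mathcal Q$ be the squared distance, for the uniform measure on $\sigma$, from $\sigma\mapsto u_\sigma$ to the space of sums of functions of one coordinate. The map $\sigma\mapsto\mathcal Z_\sigma$ belongs to this space, so $\mathcal Q\le R^{-N}\sum_\sigma|u_\sigma-\mathcal Z_\sigma|^2$. All these terms have the same law. Hence

$$E\min(\mathcal Q,L)\le E\min\big(|u(\Xi)-\mathcal Z|^2,LR^N\big).$$

Now $\mathcal Q$ is a continuous function of the copies of the $\Xi_j$. The left side of (B.8) is therefore at least $E\mathcal Q^\infty$, where $\mathcal Q^\infty$ is formed from copies of the $\Xi_j^\infty$.

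Let $U=\sum_{\mathcal S}U_{\mathcal S}$ be the orthogonal decomposition of Hoeffding (1948), indexed by subsets $\mathcal S$ of $\{1,\dots,N\}$. Copies of different components are orthogonal. The $R^{|\mathcal S|}$ copies of one component are orthogonal and have equal norms. Projection on the additive functions thus retains the fraction $(1+|\mathcal S|(R-1))/R^{|\mathcal S|}$ of $E|U_{\mathcal S}|^2$. This fraction is at most $2/R$ when $|\mathcal S|\ge2$, so

$$E\mathcal Q^\infty\ge(1-2/R)\sum_{|\mathcal S|\ge2}E|U_{\mathcal S}|^2.$$

The last sum is the right side of (B.8). Let $R\to\infty$. ∎

**Step 7: proof of the theorem 3.**

The algorithm $\theta^\Sigma$ has span 1, so the upper bound follows from theorem 1. Every estimator satisfies

$$\mathcal E(\theta)-\mathcal E(S^*)=\frac\gamma T\sum_{t<T}E|d_t|^2.$$

By theorem 2, it remains to prove, for any family of algorithms of span $\ell$, that

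$$\liminf\frac1{T\eta^2}\sum_{t<T}E|d_t|^2\ge D(\Sigma)-D_*. \tag{B.9}$$

Pass to a subsequence realizing the lower limit, which we may suppose finite. The time average of the left side of (B.1) is then $O(\eta^2)$. Discard the times at which that side exceeds $\eta$, and the times $t<\sqrt{T/\gamma}$. This removes a fraction $o(1)$ of all times. Among those left, choose $t$ minimizing $E|d_t|^2$. Steps 1 to 4 apply to this $t$; use them with $B=\Sigma$.

Put $\mathcal Z=(\theta_t-\hat S_{t|t})/(\varepsilon\eta)$. By (A.10), (B.3) and (B.5),

$$d_t/\eta-E[\mathcal M_k\mid\mathcal Y_t]=U_k-\mathcal Z+o_P(1). \tag{B.10}$$

By (2.6) and (A.9), $\mathcal Z$ is a sum of functions of at most $\ell$ consecutive residuals.

Let $\zeta_j$ consist of the residuals of $\mathcal B_j$ other than its first $\ell$. Let $\zeta_0$ consist of the removed residuals and the observations before $t_*$. Under the reference law these are independent, and $\mathcal Z$ has the form required by lemma B.1. Since $\gamma\ell\to0$, omitting the removed residuals changes $\Xi_j$, and hence $U_k$, by $o_P(1)$.

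The function $\min(|\cdot|^2,L)$ is bounded and Lipschitz. Its expectation is therefore changed by $o(1)$ only, both by the $o_P(1)$ terms and by the change of law of step 2. Lemma B.1, (B.6) and (B.10) give

$$\liminf\|d_t/\eta\|_2+\beta_k\ge\big(q_k[\Sigma_\tau]-q_k[\Sigma_{1/k}]\big)^{1/2}.$$

Let $k\to\infty$. By (B.7) and the choice of $t$, this proves (B.9). ∎

## APPENDIX C: VERIFICATION OF THE ASSUMPTIONS IN THE EXAMPLES.

In both examples, (2.2) follows from absolute continuity of the density in the parameter and finiteness of the constant Fisher information (Hájek (1972)). For the regression,

$$\eta\,\delta_x=\phi\,\big(h(v-\varepsilon\phi^\top x)-h(v)\big)+\varepsilon Jx.$$

**The case $\alpha\le3/2$.** By homogeneity of $h$,

$$E|h(v-\varepsilon u)-h(v-\varepsilon u')|^p=\varepsilon^{(\alpha-1)p+1}\int|h(y-u)-h(y-u')|^p\,q(\varepsilon y)\,dy. \tag{C.1}$$

Without the factor $q$, the integral converges when $(\alpha-1)p>-1$ and $(\alpha-2)p<-1$. It is then proportional to $|u-u'|^{(\alpha-1)p+1}$.

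For $\alpha<3/2$, take $p=2$, use $q\le q(0)$, and integrate over $\phi$. Dominated convergence gives (a) and (b), with $\eta=\varepsilon^{\alpha-1/2}$.

For $\alpha=3/2$ and $p=2$, the squared difference in the integral is asymptotic to $(u-u')^2/(4|y|)$. So (C.1) is asymptotic to $\tfrac14q(0)(u-u')^2\gamma\log(1/\gamma)$. Splitting the integral at $|v|=2|u|$ also gives

$$E\big(h(v-u)-h(v)\big)^2\le Ku^2\big(1+\log^+(1/|u|)\big).$$

This yields (a) and, by domination, (b).

In both cases, (C.1) with $p_0$ slightly above 2 gives

$$E|\delta_x|^{p_0}\le K\varepsilon^{1-p_0/2}(1+|x|^{p_0}),$$

which implies (c). Finally, $h$ is smooth away from zero and $\varepsilon/\eta\to0$, so $\delta_x\to0$ almost surely, locally uniformly in $x$. Together with (a) and the Cauchy–Schwarz inequality, this gives (d).

**The case $\alpha>3/2$, and the phase locked loop.** In the regression, $\sup_uE|h'(v-u)|^{p_0}<\infty$ for some $p_0>2$. In (1.2), $|\partial_s^2\log f_s(z)|\le K(1+|z|^2)$. With $\eta=\varepsilon$, both models thus satisfy $\|\delta_x\|_{p_0}\le K|x|$.

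Also $\delta_x\to\varkappa x$ locally uniformly in $x$, almost surely and hence in $L^2$. This gives (a), (b) and (c). Under $v\mapsto-v$ in (1.1), or complex conjugation in (1.2), $\varkappa$ is even and $\psi$ is odd. This gives (d).

**Admissibility.** For $\alpha\ge1$ we have $|h(v)|\le1+|v|$, and in (1.2) we have $|\psi(z)|\le K|z|$. Every $B$ is then admissible. For $\alpha<1$ and $B>0$, use

$$|E_bh(u-\varepsilon\phi^\top b)|\le K(\varepsilon|\phi|)^{\alpha-1},\qquad \sup_uE\,h(v-u)^2<\infty.$$

These give $E|\xi_B(g_sZ)|^p\le K_p\varepsilon^{(\alpha-1)(p-2)}\le K_p\varepsilon^{2-p}$.

**The remaining claims of theorem 4.** Since $\Gamma(0)=\Sigma>0$, the matrix $\Gamma(\tau)$ is invertible for small $\tau$, and $\Sigma-\Sigma_\tau>0$ for all $\tau>0$. By the table, $\Psi(2\Sigma)-\Psi(2\Sigma_\tau)$ is then nonnegative definite. It is nonzero unless $\alpha>3/2$ and $\varkappa=0$ almost surely, that is, unless $\alpha=2$ and $\phi\phi^\top$ is constant. This proves $D(\Sigma)>D_*$ outside that case.

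For $\alpha<3/2$, $\Psi$ is homogeneous of degree $\alpha-1/2$, which gives (3.1). ∎
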